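\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\minsp}{minsp}
\DeclareMathOperator{\tr}{tr}

\title[Saddle-free Newton methods and strict saddle points]{Saddle-free Newton and New Q-Newton's method Backtracking can converge to strict saddle points from open sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The saddle-free Newton method and New Q-Newton's method Backtracking replace the eigenvalues of the Hessian by their absolute values in order to be repelled by saddle points. The second method first adds $\delta\|\nabla f\|^{\tau}Id$ to the Hessian, with $\delta$ taken from a finite list. We show that both can be attracted to a critical point whose Hessian is singular and has a negative eigenvalue.

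For each step size $\gamma_0\in(0,1]$ there is $b>0$ such that, on the quartic $(3x^2-10y^2)^2+y^4-b(u-xy)^2$, saddle-free Newton converges to the strict saddle point $0$ from an open set of initial points. So does New Q-Newton's method Backtracking, for every $\tau>2/3$ and every list of $\delta$'s. For each $\tau\in(0,1)$ we construct a polynomial in four variables on which the latter method fails in the same way, for an open set of lists and of step sizes $\gamma_0<1/2$. Hence no exponent $\tau$ gives this method the saddle avoidance property of gradient descent for almost all parameters.

In Truong's general framework the eigenvectors may be replaced by other orthonormal bases. We prove that suitable random bases restore the property: for every $C^3$ function, almost every $\gamma_0$ and almost every initial point, all strict saddle points are almost surely avoided.
\end{abstract}

\maketitle

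\section{Introduction}

Let $f:\R^m\to\R$ be of class $C^2$, and write $g=\nabla f$ and $H=\nabla^2f$. A critical point is a {\bf strict saddle point} if $H$ has a negative eigenvalue there (a generalised saddle point in the terminology of \cite{TEtal}). It is {\bf degenerate} if $H$ is also singular. When $g$ is Lipschitz, gradient descent with a small constant step converges to a strict saddle point only from a null set of initial points \cite{LSJR,PP}. Degenerate points are included in this statement. This matters in applications, since a critical point that is not isolated is always degenerate.

Newton's method is attracted to saddle points. A standard remedy, going back to Greenstadt \cite{Gre}, is to use $|H|=(H^2)^{1/2}$ in place of $H$. The iteration
$$X_{k+1}=X_k-\gamma_0|H(X_k)|^{-1}g(X_k),\qquad 0<\gamma_0\le1,$$
was popularised in \cite{Dau} as the {\bf saddle-free Newton method}. New Q-Newton's method \cite{TEtal} and its Backtracking version \cite{T1,T3} add a regularisation which vanishes at critical points. We work in the general framework of \cite{T2}. For a symmetric matrix $A$, put $\minsp(A)=\min_{\|e\|=1}\|Ae\|$.

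\medskip
\noindent{\bf New Q-Newton's method Backtracking G.} Fix $\tau>0$, $0<\gamma_0\le1$ and distinct real numbers $\delta_0,\dots,\delta_m$, and put $\kappa=\frac12\min_{i\ne j}|\delta_i-\delta_j|$. The method stays at a point where $g=0$. At any other point $X$ it proceeds as follows.
\begin{enumerate}
\item Put $\epsilon=\|g\|^\tau$ and $A=H+\delta_j\epsilon\,Id$, where $j$ is the first index for which $\minsp(A)\ge\kappa\epsilon$.
\item Choose an orthonormal basis $e_1,\dots,e_m$, and put
$$w=\sum_{i=1}^m\frac{\ip{g}{e_i}}{\|Ae_i\|}\,e_i,\qquad \widehat w=\frac{w}{\max\{1,\|w\|\}}.$$
\item Move to $X-\gamma\widehat w$, where $\gamma$ is the first of $\gamma_0,\gamma_0/3,\gamma_0/9,\dots$ that satisfies Armijo's condition $f(X-\gamma\widehat w)-f(X)\le-\frac13\gamma\ip{g}{\widehat w}$.
\end{enumerate}

\noindent{\bf BNQN:} The $e_i$ are eigenvectors of $A$, so that $w=|A|^{-1}g$. For $\tau>1$ this is New Q-Newton's method Backtracking, and for $\tau\le1$ it is the version G1 of \cite{T2}.

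\noindent{\bf New Q-Newton's method:} Here $\tau>1$, the test in (1) is $\det A\ne0$, and the new point is $X-|A|^{-1}g$.
\medskip

The saddle avoidance theorems of \cite{TEtal,T1,T2,T3} concern non-degenerate saddle points. On the other hand, the main purpose of \cite{T2} is to treat real analytic functions and polynomial systems, whose critical points may be degenerate. This raises the question whether these methods, like gradient descent, avoid {\em all} strict saddle points from a random initial point.

Other Newton-type methods secure saddle avoidance through an additional device, such as a cubic model \cite{NP}, injected noise \cite{PMR}, or steps along directions of negative curvature \cite{SB,ZLOM}. It is well known that without such a device an initial point on a stable manifold is trapped (see the example in \cite{SB}). But a stable manifold is a null set, and I know of no earlier example in which saddle-free Newton or BNQN is trapped by a strict saddle point with positive probability. The first theorem gives one.

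\begin{theorem}\label{Thm1}
There is a relatively open set $\mathcal O\subset(0,1]\times(0,\infty)$ which contains $(1,40425)$, projects onto $(0,1]$, and has the following property. Let $(\gamma_0,b)\in\mathcal O$ and
\begin{equation}\label{quartic}
f(x,y,u)=(3x^2-10y^2)^2+y^4-b(u-xy)^2+h(x,y,u),
\end{equation}
where $h$ is analytic near $0$ and contains only monomials $x^iy^ju^l$ with $i+j+2l\ge5$ (for instance $h=0$). Thus $0$ is a strict saddle point, with Hessian $\diag(0,0,-2b)$.

1) For every $\tau>2/3$ and all $\delta_0,\dots,\delta_3$, BNQN converges to $0$ from a non-empty open set of initial points.

2) The same holds for the saddle-free Newton method and, when $\gamma_0=1$, for New Q-Newton's method.

3) For each $\gamma_{\min}\in(0,1)$ there is a single polynomial on $\R^3$ on which BNQN converges to a strict saddle point from a non-empty open set, for every $\gamma_0\in[\gamma_{\min},1]$, every $\tau>2/3$ and all $\delta_0,\dots,\delta_3$.
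\end{theorem}

The orbits approach $0$ along the $x$-axis. For $h=0$ this axis is a ridge, with negative curvature in both transverse directions. It attracts because of a feedback. The quantity $z=u-xy$, which the method should expel, enters the Hessian and turns its eigenvectors. The steps in the flat directions are long, and their second order effect pushes $z$ back. Invariant cusps and cones of this kind are familiar from Newton's method at singular roots \cite{Gri}; the new point is that they can survive the sign changes designed to repel the iterates.

The example can be placed in a polynomial system with no spurious local minimum.

\begin{theorem}\label{Thm2}
Let $(\gamma_0,b)\in\mathcal O$ and $z=u-xy$. Let $f$ be the sum of the squares of
$$3x^2-10y^2,\qquad y^2,\qquad xz,\qquad yz,\qquad \sqrt{b/2}\,(z^2-1).$$
Then $f$ has compact sublevels and exactly three critical points: the common roots $(0,0,\pm1)$, which are non-degenerate minima, and the strict saddle point $0$. Parts 1) and 2) of Theorem \ref{Thm1} hold for $f$.
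\end{theorem}

The convergence theorem of \cite{T2} for polynomial systems requires $\tau$ to be small, and the proof of Theorem \ref{Thm1} breaks down for $\tau\le2/3$. In that range a different mechanism is available. The choice of $j$ in step (1) can act as a switch which holds the unstable coordinate in place.

\begin{theorem}\label{Thm3}
Let $0<\tau<1$ and $m=4$. Suppose that
\begin{equation}\label{par}
0<\gamma_0<1/2,\qquad -5\kappa<\delta_0<-\kappa,\qquad \delta_1<\delta_0
\end{equation}
(for example, $\delta_j=-2-2j$). Then there is a polynomial $f$ on $\R^4$, with $g(0)=0$ and $H(0)=\diag(0,0,-1,0)$, such that BNQN converges to $0$ from a non-empty open set of initial points. The same polynomial works for all $(\delta_0,\dots,\delta_4,\gamma_0)$ near the given ones.
\end{theorem}

In the proofs of Theorems \ref{Thm1} and \ref{Thm3}, the open sets are open jointly in the parameters and the initial point. Therefore, {\bf for every $\tau>0$} there is a polynomial on which BNQN converges to a strict saddle point with positive probability, when $\delta_0,\dots,\delta_m$, $\gamma_0$ and $X_0$ are drawn from a positive density.

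The freedom to choose the basis in step (2) provides a cure. Fix $\Theta>1$, and call an orthonormal basis {\bf balanced} for $A$ if $\max_i\|Ae_i\|<\Theta\min_i\|Ae_i\|$. For $A\neq0$ such bases form a non-empty open set, because $A^2$ has constant diagonal in some orthonormal basis. Random bases, and a bound on this ratio, were both proposed in \cite{T2} as aids to convergence. We add the following to the versions G1--G4 of that paper.

\medskip
\noindent{\bf Version G5:} If $H$ has an eigenvalue less than $-\|g\|^{1/2}$, draw independent Haar distributed orthonormal bases until one is balanced for $A$, and use it. Otherwise use eigenvectors of $A$.

\begin{theorem}\label{Thm4}
Let $\tau>0$, $\Theta>1$ and $\delta_0,\dots,\delta_m$ be arbitrary, and let $\{X_k\}$ be constructed by G5.

1) Let $f$ be $C^2$, and let $\gamma_0$ and $X_0$ be arbitrary. Almost surely, $\{X_k\}$ does not converge to a degenerate strict saddle point, unless it reaches that point in finitely many steps.

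2) Let $f$ be $C^3$. For almost every $\gamma_0\in(0,1)$ and almost every $X_0$, almost surely $\{X_k\}$ does not converge to any strict saddle point.
\end{theorem}

Section \ref{Sec2} contains the proofs. Section \ref{Sec3} discusses the assumptions, the cases left open, and the cost of G5.

\section{Proofs of main results}\label{Sec2}

Throughout, a prime marks the value of a quantity after one step.

\begin{proof}[Proof of Theorem \ref{Thm1}]
Write $\gamma=\gamma_0$, $V=9x^4-60x^2y^2+101y^4$, $z=u-xy$ and $\nu=\nabla z=(-y,-x,1)$. Then $f=V-bz^2+h$. For $x>0$ we use the coordinates $(x,Y,Z)$ given by
$$y=xY,\qquad z=x^2Z.$$
We first study the step $X'=X-\gamma w$ with $w=|A|^{-1}g$ and $A=H+ex^2Id$, where $e$ is a free parameter near $0$.

\smallskip
{\bf Step 1: the map in the new coordinates.} In this step, $O(x^k)$ denotes $x^k$ times a function of $(x,Y,Z,e)$ which is analytic near $0$. The assumption on $h$ gives
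$$g=\nabla V-2bz\nu+\bigl(O(x^4),O(x^4),O(x^3)\bigr)$$
and $H=-2b\nu\nu^T+E$, where
$$E=\begin{pmatrix}x^2S+O(x^3)&O(x^2)\\ O(x^2)&O(x)\end{pmatrix},\qquad
S=\begin{pmatrix}108-120Y^2&2bZ-240Y\\ 2bZ-240Y&-120+1212Y^2\end{pmatrix}.$$
The matrix $H$ has a simple eigenvalue $-2b+O(x)$, with an analytic unit eigenvector $n$. Since $\|\nu\|=1+O(x^2)$ and $H\nu=(-2b+E_{33})\nu+O(x^2)$, we may take $n=\nu+O(x^2)$. The Gram--Schmidt process completes $n$ to an analytic orthonormal basis $t_1,t_2,n$, in which $t_i$ differs from the $i$-th coordinate vector by $O(x)$. Moreover $\ip{t_i}{\nu}=O(x^2)$. In this basis $A$ is block diagonal, and
\begin{gather*}
\ip{t_i}{At_j}=x^2(S+e\,Id)_{ij}+O(x^3),\\
\ip{g}{t_i}=x^3\partial_iV(1,Y)+O(x^4),\qquad \ip gn=-2bx^2Z+O(x^3).
\end{gather*}
The map $M\mapsto|M|^{-1}$ is analytic on invertible symmetric matrices. So, putting
$$(\omega_1,\omega_2)=|S+e\,Id|^{-1}\nabla V(1,Y),$$
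we get $w=x\sum_i(\omega_i+O(x))t_i-x^2(Z+O(x))n$. Hence
$$w_i=x\omega_i+O(x^2)\quad(i=1,2),\qquad \ip\nu w=-x^2Z+O(x^3).$$
We also have the exact identity $z'=z-\gamma\ip\nu w-\gamma^2w_1w_2$. It follows that $x'/x=1-\gamma\omega_1+O(x)$ and
\begin{equation}\label{blow}
Y'=\frac{Y-\gamma\omega_2}{1-\gamma\omega_1}+O(x),\qquad
Z'=\frac{(1+\gamma)Z-\gamma^2\omega_1\omega_2}{(1-\gamma\omega_1)^2}+O(x).
\end{equation}

\smallskip
{\bf Step 2: linearisation.} At $Y=Z=0$ we have $\omega_1=36/(108+e)$ and $\omega_2=0$. For $\psi(\lambda)=1/|\lambda|$, the off-diagonal entry of $\psi(S)$ is, to first order, $S_{12}$ times
$$\frac{\psi(108)-\psi(-120)}{108+120}=\frac1{1080\cdot228}.$$
Since $\nabla V(1,Y)=(36,-120Y)+O(Y^2)$, the linear part of $\omega_2$ at $e=0$ is
$$-Y+\frac{2bZ-240Y}{6840}=-qY+\frac{b}{3420}Z,\qquad q=\frac{59}{57}.$$
Put $\rho=1-\gamma/3$ and $v=(Y,Z)$. By \eqref{blow},
\begin{equation}\label{lin}
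v'=\bigl(\rho^{-1}J+O(\|v\|+|e|)\bigr)v+O(x),
\end{equation}
where
$$J=\begin{pmatrix}1+\gamma q&-\gamma b/3420\\[2pt] \gamma^2q/(3\rho)&(1+\gamma-\gamma^2b/10260)/\rho\end{pmatrix}.$$
Define $\mathcal O$ to be the set of $(\gamma,b)$ for which the spectral radius of $J$ is less than $\rho^2$. It is relatively open.

A direct computation gives $\det(Id-J)=4\gamma^2q/(3-\gamma)$, which does not depend on $b$. Put
$$\mu=1-2\gamma\sqrt{\frac q{3-\gamma}},\qquad b=\frac{10260}{\gamma^2}\bigl(1+\gamma+\rho(1+\gamma q-2\mu)\bigr).$$
Here $b>0$ because $\mu<1$. For this $b$ we have $\tr J=2\mu$ and $\det(Id-J)=(1-\mu)^2$, so $\mu$ is a double eigenvalue of $J$. Now
$$\mu<1-2\gamma/3<\rho^2,\qquad -\mu\le\sqrt{118/57}-1<4/9\le\rho^2.$$
Thus $\mathcal O$ projects onto $(0,1]$. For $(\gamma,b)=(1,40425)$ we find $\tr J=-7/8$ and $\det J=89/456$. The eigenvalues are then non-real, and their squared modulus is $89/456<16/81=\rho^4$. So this pair belongs to $\mathcal O$.

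\smallskip
{\bf Step 3: an invariant open set.} Let $(\gamma,b)\in\mathcal O$. Choose a norm $|\cdot|_*$ on $\R^2$ and numbers $\rho_1<\rho_2<\rho<\rho_3<1$ such that $\rho^{-1}J$ has operator norm less than $\rho_1$. By \eqref{lin} there is a constant $C$ such that, for small $x>0$, $v$ and $e$,
$$|v'|_*\le\rho_1|v|_*+Cx,\qquad \rho_2x\le x'\le\rho_3x.$$
Fix $M>C/(\rho_2-\rho_1)$, and let
$$U=\{0<x<r,\ |v|_*<Mx\}.$$
For small $r$ and $e$, the step maps $U$ into $U$ and multiplies $x$ by at most $\rho_3$. So every orbit in $U$ converges to $0$, even if $e$ changes from one step to the next.

It remains to check that the algorithms take this step. On $U$ we have $z=O(x^3)$, so $\|g\|=O(x^3)$. Since $\tau>2/3$, it follows that $\epsilon=o(x^2)$ as $x\to0$. Therefore $e=\delta_0\epsilon/x^2$ tends to $0$, and $\minsp(A)=(108+o(1))x^2>\kappa\epsilon$. So $j=0$. Also $w=O(x)$, so $\widehat w=w$. Finally $f=9x^4+O(x^5)$ on $U$, and $\ip gw=(12+o(1))x^4$. Thus
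$$f(X)-f(X')=\bigl(9(1-\rho^4)+o(1)\bigr)x^4.$$
By concavity in $\gamma$ we have $9(1-\rho^4)\ge\frac{65}9\gamma>4\gamma$. Hence Armijo's condition holds at the first trial if $r$ is small. This proves 1). All the estimates are locally uniform in $\gamma_0$ and the $\delta_j$.

Taking $e=0$ gives the saddle-free Newton method. For $\gamma_0=1$ and $\tau>1$, the step above is also that of New Q-Newton's method. This proves 2).

For 3), compactness gives $b_1,\dots,b_N$ such that each $\gamma_0\in[\gamma_{\min},1]$ satisfies $(\gamma_0,b_i)\in\mathcal O$ for some $i$. By Hermite interpolation there is a polynomial whose Taylor polynomials of degree $4$ at $N$ distinct points are the translates of the corresponding quartics. Terms of degree at least $5$ are allowed in $h$, so 1) applies at these points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm2}]
With $V$ as above,
$$f=V+(x^2+y^2)z^2+\tfrac b2(z^2-1)^2.$$
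So $f-b/2$ has the form \eqref{quartic}, with $h=(x^2+y^2)z^2+bz^4/2$. The map $(x,y,u)\mapsto(x,y,z)$ is a diffeomorphism of $\R^3$, and $V>0$ for $(x,y)\ne0$. Hence the sublevels are compact. In the coordinates $(x,y,z)$ we have $xf_x+yf_y=4V+2(x^2+y^2)z^2$. So at a critical point $x=y=0$, and then $z(z^2-1)=0$. At $z=\pm1$ the Hessian is $\diag(2,2,4b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm3}]
Put $\gamma=\gamma_0$, $\sigma=|\delta_0|-\kappa$ and $\eta_j=1/|\delta_j|$. By \eqref{par}, $0<\sigma<4\kappa$ and $\eta_1<\eta_0$. The variables are $(x,y,u,s)$. The variable $s$ supplies an eigenvalue of $H$ close to $\sigma\epsilon$, which is the threshold at which $\delta_0$ is rejected. The variable $y$ adjusts itself so as to keep this eigenvalue at the threshold. This is the classical idea of a relay combined with an integrator.

\smallskip
{\bf Step 1: the polynomial.} Let $\theta=\frac12\min\{\tau,1-\tau\}$, and fix an integer $D>1/\theta$. For a large odd integer $n$ put
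$$L=\lfloor n(\tau-\theta)\rfloor,\quad\alpha=n\tau-L,\quad\beta=n\tau+1=L+1+\alpha,\quad p=n-\beta.$$
Since $n\theta\le\alpha<n\theta+1$, we can fix $n$ so large that
\begin{equation}\label{expo}
1<\alpha<p,\qquad 2D\le L\le n-2,\qquad(\alpha-1)(D+1)>p.
\end{equation}
With positive constants $B$ and $c$ to be chosen, define
\begin{gather*}
R=x^2+\alpha y^2+\beta u^2,\qquad V=\frac{R^{(n+1)/2}}{n+1},\\
\phi=Bx^{L+1}y,\qquad z=u-\phi,\qquad F=V-\tfrac12z^2.
\end{gather*}
Let $\Delta=\diag(1,\alpha,\beta)$, $\xi=(x,\alpha y,\beta u)$, $G=R^{(n-1)/2}$ and $\nu=\nabla z$. Then $\ip\xi\nu=\beta z$, and
\begin{equation}\label{derF}
\begin{aligned}
\nabla F&=G\xi-z\nu,\\
\nabla^2F&=G\Delta+(n-1)GR^{-1}\xi\xi^T-\nu\nu^T+z\nabla^2\phi.
\end{aligned}
\end{equation}
For $x>0$ we have $\|\nabla V\|^\tau=x^{n\tau}\Phi(y^2/x^2,u^2/x^2)$, where
$$\Phi(a,a')=(1+\alpha a+\beta a')^{(n-1)\tau/2}(1+\alpha^2a+\beta^2a')^{\tau/2}.$$
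Let $P$ be the Taylor polynomial of $\Phi$ at $0$ of degree $D$. We set
$$\Lambda=(x^Ly-cx^{n-1})\,P(y^2/x^2,u^2/x^2),\qquad f=F+\tfrac12\Lambda s^2.$$
By \eqref{expo}, $\Lambda$ is a polynomial whose monomials have degree at least $L+1$. So $f$ is a polynomial, $g(0)=0$ and $H(0)=\diag(0,0,-1,0)$.

\smallskip
{\bf Step 2: the choice of $j$.} For $x>0$ put $t=x^p$, and define coordinates $C$ and $Z$ by
$$y/x^\alpha-ct=\sigma\bigl(1+\tfrac\tau2Ct^2\bigr),\qquad z=x^\beta t^2Z=x^ntZ.$$
The estimates below are for $x\to0^+$. They are uniform for $(C,Z)$ in a compact set and $|s|<e^{-1/x}$. In particular $y\sim\sigma x^\alpha$, $u=O(x^\beta)$, and $s$ is smaller than every power of $x$. We have
\begin{equation}\label{block}
g=(\nabla F,\Lambda s)+O(s^2),\qquad H=\diag(\nabla^2F,\Lambda)+O(|s|x^L).
\end{equation}
By \eqref{derF},
$$\|\nabla F\|^2=\|\nabla V\|^2+z^2(\|\nu\|^2-2\beta G)=\|\nabla V\|^2\bigl(1+Z^2t^2+o(t^2)\bigr).$$
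In particular $\epsilon\sim x^{n\tau}$. The last inequality in \eqref{expo} gives $P/\Phi=1+o(t^2)$. Hence
$$\Lambda/\epsilon=\sigma\bigl(1+\tfrac\tau2(C-Z^2)t^2+o(t^2)\bigr).$$
Also $\nabla^2F=-\nu\nu^T+O(x^{n-1})$, and $x^{n-1}\sim t\epsilon$. So $H$ has one eigenvalue $-1+o(1)$, two eigenvalues which are $o(\epsilon)$, and one eigenvalue $\Lambda+o(t^2\epsilon)$.

Since $|\delta_0|>\kappa$, the index $0$ is accepted exactly when this last eigenvalue is at most $\sigma\epsilon$. Otherwise the index $1$ is accepted, because $|\delta_1|-\sigma\ge3\kappa$. Thus $j\in\{0,1\}$, and with $v=(-1)^j$ we have
\begin{equation}\label{switch}
v(Z^2-C)\ge-o(1).
\end{equation}
In both cases $A$ is negative definite, so $w=-A^{-1}g$.

\smallskip
{\bf Step 3: one iteration.} Put $\lambda=|\delta_j|\epsilon$ and $\eta=\eta_j$, and let
$$\bar w=(\lambda\,Id-\nabla^2F)^{-1}\nabla F=O(xt).$$
We have $x^L\epsilon^{-2}x^n\sim x^{p+1-\alpha}\to0$. So \eqref{block} and the resolvent identity give
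\begin{equation}\label{ws}
w=\Bigl(\bar w,\frac{\Lambda s}{\lambda-\Lambda}\Bigr)+o(|s|).
\end{equation}
By \eqref{derF}, the equation for $\bar w$ reads
\begin{equation}\label{weq}
(Id-\ell\Delta)\bar w=\tilde\ell\,\xi-\mu\nu+r,
\end{equation}
where
$$\ell=\frac G\lambda,\quad\tilde\ell=\ell\Bigl(1+(n-1)\frac{\ip\xi{\bar w}}R\Bigr),\quad\mu=\frac{z+\ip\nu{\bar w}}\lambda,\quad r=\frac z\lambda\nabla^2\phi\,\bar w.$$
Here $\ell\sim\tilde\ell\sim\eta t$. We have $z/\lambda=O(xt^2)$ and $\nabla^2\phi=O(x^L)$. Hence $r=O(x^{L+2}t^3)=o(x^\alpha t^2)$, and $r_3=0$. Moreover $\nu_1,\nu_2=O(x^{L+1})$, $\nu_3=1$, and each product $\nu_i\xi_i$ is $O(x^\beta)$. Therefore
$$\ip\nu{(Id-\ell\Delta)^{-1}\xi}=\beta z+O(tx^\beta)=O(tx^\beta).$$
Applying $\nu^T(Id-\ell\Delta)^{-1}$ to \eqref{weq}, we obtain
$$\lambda\mu-z=O(t^2x^\beta)-(1+o(1))\mu.$$
So $\mu=O(t^2x^\beta)$, and $\ip\nu{\bar w}=-z+o(t^2x^\beta)$. The first two rows of \eqref{weq} now give
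$$a_1:=\frac{w_1}x=\frac{\tilde\ell}{1-\ell}+o(t^2),\qquad a_2:=\frac{w_2}y=\frac{\alpha\tilde\ell}{1-\alpha\ell}+o(t^2).$$
In particular $a_1\sim\eta t$ and $a_2-\alpha a_1\sim\alpha(\alpha-1)\eta^2t^2$.

Consider the trial point $X'=X-\gamma w$. We have $t'-t\sim-p\gamma\eta t^2$. The change in $\log(y/x^\alpha)$ is
$$\log(1-\gamma a_2)-\alpha\log(1-\gamma a_1)\sim-\alpha(\alpha-1)\bigl(\gamma+\tfrac12\gamma^2\bigr)\eta^2t^2.$$
Expanding $\phi'=\phi\,(1-\gamma a_1)^{L+1}(1-\gamma a_2)$ to second order gives
$$z'=z-\gamma\ip\nu{\bar w}-\gamma^2\phi\Bigl(\tbinom{L+1}2a_1^2+(L+1)a_1a_2\Bigr)+o(t^2x^\beta).$$
In the coordinates $(C,Z)$, these formulas become
\begin{equation}\label{limit}
\begin{aligned}
C'&=C+\frac{2\gamma\eta_j}{\sigma\tau}\Bigl(cp-\sigma\alpha(\alpha-1)\bigl(1+\tfrac\gamma2\bigr)\eta_j\Bigr)+o(1),\\
Z'&=(1+\gamma)Z-\gamma N\eta_j^2+o(1),
\end{aligned}
\end{equation}
where $N=\gamma B\sigma(L+1)(L/2+\alpha)$.

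The algorithm accepts this trial point. Indeed $\|w\|<1$. The terms of $f$ containing $z$ or $s$ are $o(tx^{n+1})$ at both $X$ and $X'$. Hence
$$\ip gw\sim\eta tx^{n+1},\qquad f(X)-f(X')\sim\gamma\eta tx^{n+1},$$
and Armijo's condition holds.

By \eqref{ws}, $s'=\bigl(1-\gamma\sigma/(|\delta_j|-\sigma)+o(1)\bigr)s$. Here $0<\gamma\sigma/(|\delta_j|-\sigma)\le\gamma\sigma/\kappa<2$, so $|s|$ is contracted by a fixed factor. On the other hand $1/x'-1/x=O(x^{p-1})\to0$. So the inequality $|s|<e^{-1/x}$ is preserved.

\smallskip
{\bf Step 4: a trapping region for the limit system.} In this step we omit the terms $o(1)$ from \eqref{switch} and \eqref{limit}. Choose
$$c=\frac{\sigma\alpha(\alpha-1)(1+\gamma/2)}p\cdot\frac{\eta_0^2+\eta_1^2}{\eta_0+\eta_1}.$$
Then the increments of $C$ for $j=0$ and $j=1$ are opposite, and $C'=C-dv$ with a constant $d>0$ which does not depend on $B$. Put $M_\pm=(\eta_0^2\pm\eta_1^2)/2$, so that $\eta_j^2=M_++vM_-$. Define $\zeta$, $W$ and, where $W>0$, $T$ by
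$$Z=N(M_++M_-\zeta),\qquad W=C-\frac d\gamma\zeta,\qquad\sqrt W=N\Bigl(M_++\frac{M_-T}{1+\gamma}\Bigr).$$
The system becomes
$$\zeta'=(1+\gamma)\zeta-\gamma v,\qquad W'=W-d\zeta.$$
Fix $\varrho$ with $\gamma<\varrho<1/2$, and let
$$K=\{|T|\le1/2,\ |\zeta-T|\le\varrho\}.$$
We claim that if $B$, and hence $N$, is large, then each point of $K$ is sent into the interior of $K$ by every $v\in\{\pm1\}$ with $v(Z^2-C)\ge0$.

On $K$ we have $Z,\sqrt W\ge N\eta_1^2$. So $\sqrt C$ and $\sqrt{W'}$ differ from $\sqrt W$ by $O(N^{-1})$. Thus $T'=T+O(N^{-2})$, and $T'-T$ has the sign of $-\zeta$. If $|T|>\varrho$, then $\zeta$ has the sign of $T$, and so $|T'|<|T|$. If $|T|\le\varrho$, then $|T'|\le\varrho+O(N^{-2})$. In both cases $|T'|<1/2$.

Next let $Q=(1+\gamma)\zeta-T=(1+\gamma)(\zeta-T)+\gamma T$. Then $|Q|\le(1+\gamma)\varrho+\gamma/2$. The condition $v(Z-\sqrt C)\ge0$ gives $vQ\ge-O(N^{-2})$. Since $v(\zeta'-T)=vQ-\gamma$, we get
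$$-\gamma-O(N^{-2})\le v(\zeta'-T)\le\varrho-\gamma(\tfrac12-\varrho).$$
So $|\zeta'-T'|<\varrho$ for large $N$, and the claim follows. Fix such a $B$. This determines $f$, and $K$ is now a fixed compact set in the $(C,Z)$-plane.

\smallskip
{\bf Step 5: conclusion.} By compactness, the claim of Step 4 remains true when sufficiently small errors are allowed in \eqref{switch} and \eqref{limit}. Hence, for small $r_0$, the non-empty open set
$$\{0<x<r_0,\ (C,Z)\in\operatorname{int}K,\ |s|<e^{-1/x}\}$$
is invariant under BNQN. On this set $x'\le x-\frac12\gamma\eta_1x^{p+1}$. So along every orbit $x$ tends to $0$, and with it $y$, $u$ and $s$.

Finally, keep $f$ and $K$ fixed and vary $\delta_0,\dots,\delta_4,\gamma_0$ slightly. Define $C$ using the new value of $\sigma$. Steps 2 and 3 hold uniformly in the parameters, and the coefficients in \eqref{limit} are continuous in them. Their change is therefore one more small error, and the same argument applies.
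\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm4}]
1) We prove the assertion for all strict saddle points $X^*$ at which the Hessian $H_*$ is such that $H_*^2$ is not a multiple of $Id$. These include the degenerate ones. As in Pemantle's work on stochastic approximation \cite{Pem}, we find a region from which convergence is impossible, and show that it is entered with probability bounded below.

\smallskip
{\bf Step 1: a region of no return.} Near $X^*$ the random rule is in force, and $A=H_*+o(1)$. Since $\sum_i\|Ae_i\|^2=\tr A^2$, the numbers $\|Ae_i\|$ for a balanced basis lie between two positive constants. So $\widehat w=w=Mg$, where $M=\sum_ie_ie_i^T/\|Ae_i\|$ is uniformly positive definite and bounded. It follows that the accepted $\gamma$ lies in a fixed finite set $\Gamma\subset(0,1]$. There are constants $c_1,c_2>0$ such that the step $s=-\gamma w$ satisfies
$$\|s\|\le c_1\|g\|,\qquad f(X')-f(X)\le-c_2\|g\|^2.$$
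Moreover, as $X\to X^*$,
\begin{equation}\label{taylor}
\begin{aligned}
g'&=g+H_*s+o(\|g\|),\\
f(X')-f(X)&=\ip gs+\tfrac12\ip s{H_*s}+o(\|g\|^2).
\end{aligned}
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\ker H_*$, and let $H_*^\dagger$ be the pseudo-inverse of $H_*$. For a constant $K>0$ put
$$\Psi(v)=\tfrac12\ip v{H_*^\dagger v}+K\|\Pi v\|^2.$$
Then
\begin{equation}\label{psi}
\Psi(v+H_*s)-\Psi(v)=\ip vs+\tfrac12\ip s{H_*s}-\ip{\Pi v}s.
\end{equation}
Fix $K$ so large that $\Psi(v)<0$ implies $c_1\|\Pi v\|\le\frac12c_2\|v\|$. By \eqref{taylor} and \eqref{psi}, there is a neighbourhood $U$ of $X^*$ in which $\Psi(g)<0$ implies $\Psi(g')<\Psi(g)$. So if an orbit stays in $U$ and has $\Psi(g)<0$ at one time, then $g$ does not tend to $0$ along it.

\smallskip
{\bf Step 2: creating an unstable component.} Let $n$ be a unit vector with $H_*n=-\lambda n$, where $\lambda>0$, and let $v_0$ be any unit vector. We claim that there is a basis, balanced for $H_*$, whose matrix $M_0=\sum_ie_ie_i^T/\|H_*e_i\|$ satisfies
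$$\ip n{v_0-\gamma H_*M_0v_0}\ne0\quad\text{for all }\gamma>0.$$
A basis in which $H_*^2$ has constant diagonal gives $M_0=a\,Id$ for some $a>0$. This works if $\ip n{v_0}\ne0$. Suppose then that $v_0\perp n$. We need a balanced basis on which
$$\varphi=\sum_i\frac{\ip n{e_i}\ip{v_0}{e_i}}{\|H_*e_i\|}$$
does not vanish.

If $H_*$ has rank one, then $\|H_*e_i\|=\lambda|\ip n{e_i}|$. Take a basis with $\sum_ie_i=\sqrt m\,n$, and rotate it by a small angle $\vartheta>0$ from $n$ towards $v_0$. It remains balanced, and $\varphi=\sqrt m\sin\vartheta/\lambda\ne0$.

Suppose that the rank is at least two. The positively oriented bases with a vector in $\ker H_*$ form finitely many closed submanifolds of $SO(m)$ of codimension at least two. Their complement is connected, $\varphi$ is analytic on it, and it contains a non-empty open set of balanced bases. Changing the sign of a basis vector does not affect $\varphi$. So it is enough to find any basis, with no vector in $\ker H_*$, on which $\varphi\ne0$. On $n^\perp$ we have $H_*\ne0$ and $H_*^2\ne\lambda^2Id$. Hence a generic orthonormal basis $e,e_3,\dots,e_m$ of $n^\perp$ has no vector in $\ker H_*$, and satisfies $\ip{v_0}e\ne0$ and $\|H_*e\|\ne\lambda$. Put $e_1=\cos\vartheta\,n+\sin\vartheta\,e$ and $e_2=-\sin\vartheta\,n+\cos\vartheta\,e$. For small $\vartheta>0$,
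$$\varphi=\ip{v_0}e\sin\vartheta\cos\vartheta\,\bigl(\|H_*e_1\|^{-1}-\|H_*e_2\|^{-1}\bigr)\ne0.$$
This proves the claim.

\smallskip
{\bf Step 3: entering the region.} Take $M_0$ as in Step 2, and $M_l=a\,Id$ for $l\ge1$. Call $(v_l)$ a {\em model sequence} if $v_{l+1}=v_l+H_*s_l$, where $s_l=-\gamma^{(l)}M_lv_l$, $\gamma^{(l)}\in\Gamma$, and
$$\ip{v_l}{s_l}+\tfrac12\ip{s_l}{H_*s_l}\le\tfrac13\ip{v_l}{s_l}.$$
For $l\geq1$, the number $|\ip n{v_l}|$ is non-zero and grows geometrically, uniformly over all model sequences. The vector $\Pi v_l$ is constant. By \eqref{psi},
$$\Psi(v_{l+1})-\Psi(v_l)\le-\gamma^{(l)}a\bigl(\tfrac13\|v_l\|^2-\|\Pi v_0\|^2\bigr)\qquad(l\ge1).$$
Hence there is $l_0$ such that $\Psi(v_{l_0})\le-1$ for every model sequence.

Now let $X_0\to X^*$ with $g(X_0)/\|g(X_0)\|\to v_0$, and let the first $l_0$ bases tend to those defining $M_0,\dots,M_{l_0-1}$. Pass to a subsequence on which the accepted step sizes are constant. By \eqref{taylor}, the vectors $g(X_l)/\|g(X_0)\|$, $l\le l_0$, converge to the terms of a model sequence. It follows that $\Psi(g(X_{l_0}))<0$ whenever $X_0$, its gradient direction and the first $l_0$ bases lie in suitable neighbourhoods of their limits. Small enough neighbourhoods of these bases consist of bases balanced for $A$. So they are selected with probability at least the product of their Haar measures.

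By compactness of the unit sphere, there are a neighbourhood $U_1\subset U$ of $X^*$, an integer $l_1$ and a number $p_1>0$ with the following property. From every non-critical point of $U_1$, the inequality $\Psi(g)<0$ is reached within $l_1$ steps with probability at least $p_1$.

Consider the event that the orbit never hits a critical point and eventually stays in $U_1$. By the conditional Borel--Cantelli lemma, on this event $\Psi(g(X_k))<0$ infinitely often, almost surely. By Step 1, $g(X_k)$ then does not tend to $0$. Countably many sets $U_1$ cover all the saddle points under consideration. This proves 1).

\smallskip
2) Take $X_0$ to be Gaussian. By Fubini's theorem it suffices to prove the assertion in this case. We first show that, for almost every $\gamma_0$, each $X_k$ has an absolutely continuous law. The use of a generic step size for this purpose follows \cite{MB}; generic $\delta_j$ play the same role in \cite{TEtal}.

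Fix $j$, and fix either one basis or the eigenvector rule. Then $\widehat w$ is locally Lipschitz on the open set where $g\ne0$ and $A$ is invertible. At each point of differentiability, $\det(Id-\gamma D\widehat w)$ is a non-zero polynomial in $\gamma$. By Fubini's theorem, the following holds for almost every $\gamma_0$: for the eigenvector rule and for almost every basis, all the maps $X\mapsto X-3^{-l}\gamma_0\widehat w(X)$ have non-zero Jacobian almost everywhere. By the area formula, their preimages of null sets are null. Given $X_k$, the law of the random basis is absolutely continuous with respect to Haar measure. So absolute continuity passes from $X_k$ to $X_{k+1}$.

The strict saddle points form a null set, since near each of them they lie in a hypersurface $\{\ip gn=0\}$. So almost surely none is reached in finitely many steps. By the proof of 1), only the points $X^*$ with $H_*^2=\lambda^2Id$, $\lambda>0$, remain. They are non-degenerate, and so there are countably many of them.

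In a small closed ball around such a point, $j=0$, every basis is balanced, and $M=\lambda^{-1}Id+o(1)$. By \eqref{taylor}, $\gamma_0$ is accepted. Away from $X^*$ we have $Dw=MH+O(\|g\|+\|g\|^\tau)$, which tends to $H_*/\lambda$ uniformly in the basis. So each step differs from the linear map $Id-\gamma_0H_*/\lambda$ by a map whose Lipschitz constant is as small as we please. This linear map multiplies the negative eigenspace $E_-$ of $H_*$ by $1+\gamma_0$, and the positive eigenspace $E_+$ by $1-\gamma_0$.

Consider two orbits that use the same bases and stay in the ball, and suppose that their initial difference is a non-zero vector of $E_-$. Then the $E_-$ component of the difference dominates the $E_+$ component at all times and grows geometrically, which is impossible. So, for each sequence of bases, the closed set of points whose orbits stay in the ball meets every translate of $E_-$ at most once. It is therefore null. Inside the ball the bases are independent Haar samples, and $X_k$ has an absolutely continuous law. Hence, for each $k$, the orbit stays in the ball from time $k$ onwards with probability $0$. This proves 2).
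\end{proof}

\section{Feasibility}\label{Sec3}

{\bf The assumptions:}

The saddle points in Theorems \ref{Thm1}--\ref{Thm3} are degenerate, so these results do not conflict with the guarantees of \cite{T1,T3} for Morse functions. The invariant open sets constructed above are thin cusps, and I make no claim about the size of the full basins.

Theorem \ref{Thm1} does not depend on the rule that selects $\delta_j$. Its proof allows any shift of size $o(x^2)$. In particular it still applies if $\delta$ is redrawn from a bounded interval at every step, a variant suggested in \cite{TEtal,T2}. Theorem \ref{Thm3}, in contrast, uses the test in step (1) in an essential way.

For $\tau>2/3$ all parameters are covered. For $\tau\le2/3$ only those satisfying \eqref{par} are covered. I have not decided whether BNQN with $\tau\le2/3$ can be trapped when $\gamma_0\ge1/2$, or when all the $\delta_j$ are positive. The smoothly regularised method of \cite{SB}, which corresponds to $\tau=1/2$, is not covered either.

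\medskip
{\bf Implementation:}

Version G5 needs no new line search, and it coincides with BNQN near every non-degenerate local minimum. Few draws are needed. If $v$ is a unit eigenvector of $A$ whose eigenvalue has the largest modulus, then $\|A\|\ge\|Ae_i\|\ge\|A\|\,|\ip v{e_i}|$. For a uniformly distributed unit vector $e$, the probability that $|\ip ve|\le t$ is at most $\sqrt m\,t$. So a draw is rejected with probability at most $m^{3/2}/\Theta$. With $\Theta=2m^{3/2}$, at most two draws are needed on average.

\end{document}
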